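# MINIMAX THEOREMS ON CUBES BETWEEN THE HAHN–BANACH THEOREM AND THE PRIME IDEAL THEOREM

Claude

*Autonomous unpublished manuscript*

Hoang Tuy [6] proved a minimax theorem by a connectedness argument, deduced the Hahn–Banach theorem from it, and concluded that minimax theory and duality theory are largely equivalent. The deduction uses a game on a cube $[-1,1]^I$ whose pay-off, for each strategy of the first player, involves only finitely many coordinates. It takes a basis from Zorn's lemma and the compactness of the cube from Tychonoff's theorem. Either tool yields the Hahn–Banach theorem by itself, so the equivalence has to be tested in set theory without the axiom of choice (ZF).

We ask whether it holds there: *does the Hahn–Banach theorem give back the topological minimax theorem for such games?* It does not. For games on cubes with this finiteness property, quasiconvex in the first variable and semi-continuous as in [6], the strength of the minimax theorem depends on the shape of the level sets. In the following table HB is the Hahn–Banach theorem and BPI is the Boolean prime ideal theorem.

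| Finite intersections of level sets | Strength over ZF |
|---|---|
| convex | equivalent to HB |
| contractible sets, or contractible polyhedra, or polyhedra acyclic mod $p$ | strictly between HB and BPI |
| connected sets, or $n$-connected polyhedra for a fixed $n$ | equivalent to BPI |

Moreover, the acyclic versions for different primes are pairwise incomparable. All non-implications are relative to the consistency of ZF. The first line is essentially due to Luxemburg [11], and Pincus [13] proved that HB does not imply BPI. Our main result is the middle line, which concerns the kind of hypothesis that Debreu [3] used for saddle points.

In section 1 we reduce each minimax theorem to an intersection principle and settle the two extreme cases. In section 2 we attach to every finite group a model of ZF in which a minimax theorem holds exactly when a certain fixed point statement is true. In section 3 we decide these statements by the theorems of Smith and Oliver.

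## 1. THE MINIMAX THEOREM ON A CUBE AND ITS TWO EXTREME CASES

In this section we work in ZF. HB is the statement that every sublinear functional on a real linear space dominates a linear one. BPI is the statement that every non-trivial Boolean algebra has a homomorphism onto $\{0,1\}$. It implies that every cube $[0,1]^I$ is compact [7].

Throughout, $\mathcal K$ is one of the following classes of non-empty closed subsets of finite-dimensional cubes:

- Conv, Contr, Conn: the convex, the contractible and the connected sets;
- $\mathcal P$: the contractible polyhedra;
- $\mathcal P_n$ $(n\ge0)$: the $n$-connected polyhedra;
- $\mathcal A_p$ ($p$ prime): the polyhedra with the mod $p$ homology of a point.

Here a polyhedron is a finite union of convex polytopes. Each class is closed under products and consists of connected sets. A *$\mathcal K$-cylinder* in $D=[0,1]^I$ is a set $K\times[0,1]^{I\setminus J}$ with $J$ finite and $K\in\mathcal K$. Whether the base $K$ belongs to $\mathcal K$ does not depend on the choice of $J$.

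A *game on $D$* is a function $F:C\times D\to\mathbb R$, where $C$ is a non-empty convex subset of a real linear space, such that:

1) each $F(x,\cdot)$ is upper semi-continuous and depends on finitely many coordinates;

2) each $F(\cdot,y)$ is quasiconvex;

3) either a) all $F(\cdot,y)$ are lower semi-continuous on segments, or b) all are upper semi-continuous on segments.

As in [6], put
$$\gamma=\inf_{x\in C}\sup_{y\in D}F(x,y),\qquad D_\alpha(x^1,\dots,x^k)=\{y\in D:F(x^i,y)\ge\alpha,\ i=1,\dots,k\}.$$

We consider two statements.

**MM($\mathcal K$).** For every game on a cube in which all non-empty sets $D_\alpha(x^1,\dots,x^k)$ with $\alpha<\gamma$ are $\mathcal K$-cylinders,
$$\inf_{x\in C}\sup_{y\in D}F(x,y)=\sup_{y\in D}\inf_{x\in C}F(x,y).\tag{1.1}$$

**IP($\mathcal K$).** If all finite intersections of a family of subsets of a cube are $\mathcal K$-cylinders, then the family has a common point.

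Compactness of the cube is not among the hypotheses. When it is granted, MM(Conn) is a special case of Theorem 6 of [6].

THEOREM 1: *MM($\mathcal K$) is equivalent to IP($\mathcal K$).*

*Proof.* I. Assume IP($\mathcal K$). It is enough to show that, for each $\alpha<\gamma$, any $j$ of the sets $D_\alpha(x)$ have a common point. Then IP($\mathcal K$) gives $\sup\inf F\ge\alpha$, and (1.1) follows. We use the argument of [6], removing its appeal to compactness.

The case $j=1$ is clear. Assume the assertion for $j$ and all $\alpha<\gamma$. Given $x^1,\dots,x^{j-1},a,b$, put
$$u(s)=(1-s)a+sb,\qquad E_s=D_\alpha(x^1,\dots,x^{j-1},u(s)).$$
These sets are non-empty, closed and connected, and $E_s\subset E_r\cup E_t$ for $r\le s\le t$. Suppose $E_0\cap E_1=\varnothing$. Then the sets $M_i=\{s:E_s\subset E_i\}$, $i=0,1$, partition $[0,1]$, and $i\in M_i$.

In case a), let $s\in M_i$ and $\alpha<\alpha'<\gamma$. A point of $D_{\alpha'}(x^1,\dots,x^{j-1},u(s))$ lies in $E_i$, and also in $E_{s'}$ for all $s'$ near $s$. Thus both $M_i$ are open, which is impossible.

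In case b), note that $M_0$ is an initial and $M_1$ a final segment of $[0,1]$. By symmetry suppose $M_0=[0,r]$. For $r<s\le t$ the set $E_s$ misses $E_r$, so $E_s\subset E_t$. By IP($\mathcal K$) the chain $\{E_s:s>r\}$ has a common point. It lies in $E_1$, and by upper semi-continuity in $E_r\subset E_0$. This is again impossible.

II. Assume MM($\mathcal K$), and let $\mathcal F$ be a non-empty family as in IP($\mathcal K$). Let $C$ consist of the finitely supported probability vectors on $\mathcal F$. Put $F(x,y)=1$ if $y$ lies in all members of $\operatorname{supp}x$, and $F(x,y)=0$ otherwise.

In the interior of a segment, $F(\cdot,y)$ equals the smaller of its two end values, so 2) and 3b) hold. We have $\gamma=1$, and each $D_\alpha(x^1,\dots,x^k)$ with $\alpha<1$ is either $D$ or a finite intersection of members of $\mathcal F$. By (1.1), some $y$ lies in every member of $\mathcal F$. ∎

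*Remark.* For Conn, $\mathcal P$, $\mathcal P_n$ and $\mathcal A_p$, part II also works with the pay-off $\sum_{E\in\mathcal F}x_E\mathbf 1_E(y)$, which is affine in $x$. Its sets $D_\alpha(x^1,\dots,x^k)$, $0<\alpha<1$, are finite unions of finite intersections of members of $\mathcal F$. These are connected, and in the polyhedral cases they stay in the class by the Mayer–Vietoris and van Kampen theorems.

THEOREM 2 (cf. Luxemburg [11]): *MM(Conv) is equivalent to HB. Already the games whose level sets have convex polyhedral bases yield HB.*

*Proof.* Let $p$ be sublinear on $X$. Let $C$ be the space of finitely supported $x:X\to\mathbb R$ with $\sum x_vv=0$. For $y\in[0,1]^X$ put
$$t_v=y_v\,p(v)-(1-y_v)\,p(-v),\qquad F(x,y)=\sum x_vt_v .$$
The finite-dimensional Hahn–Banach theorem, applied to the span of $\operatorname{supp}x$, gives $\gamma\ge0$. By (1.1) some $F(\cdot,y)$ is bounded below on the linear space $C$, and hence vanishes. Then $v\mapsto t_v$ is linear and dominated by $p$.

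Conversely, let $\mathcal F$ be as in IP(Conv). We may assume it non-empty and closed under finite intersections. The functional $p(f)=\inf_{E\in\mathcal F}\sup_Ef$ is sublinear on the bounded functions on $D$. Take a linear $m\le p$, and let $y_i$ be its value on the $i$-th coordinate function. Every linear inequality in finitely many coordinates which is valid on some $E\in\mathcal F$ holds at $y$. Hence $y\in\bigcap\mathcal F$. ∎

THEOREM 3: *For every $n\ge 0$, the statements MM(Conn), MM($\mathcal P_n$) and BPI are equivalent.*

*Proof.* BPI gives IP(Conn) by compactness, and $\mathcal P_n\subset\mathrm{Conn}$. It remains to derive BPI from IP($\mathcal P_n$).

For subsets $S,T$ of cubes $D',D''$, define a subset of $D'\times D''\times[0,1]$ by
$$S\star T=\{(y,z,s):\ y\in S\text{ if }s<1,\ \ z\in T\text{ if }s>0\}.$$
This operation commutes with intersections:
$$\bigcap_\lambda(S_\lambda\star T_\lambda)=\Big(\bigcap_\lambda S_\lambda\Big)\star\Big(\bigcap_\lambda T_\lambda\Big).\tag{1.2}$$
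For non-empty polyhedra in finite-dimensional cubes, $S\star T$ is the double mapping cylinder of $S\times D''\leftarrow S\times T\to D'\times T$. It is therefore a polyhedron with the homotopy type of the join of $S$ and $T$.

Let $B$ be a non-trivial Boolean algebra. For each finite subalgebra $\lambda$, let $S_\lambda$ be the set of $y\in[0,1]^B$ which restrict to a homomorphism $\lambda\to\{0,1\}$. A finite intersection of these sets is a cylinder over a non-empty finite set. Put $E_\lambda=(\cdots(S_\lambda\star S_\lambda)\star\cdots)\star S_\lambda$, with $n+2$ factors.

The join of $n+2$ non-empty finite sets is $n$-connected. So by (1.2) all finite intersections of the $E_\lambda$ are $\mathcal P_n$-cylinders, and the $E_\lambda$ have a common point. Since $\varnothing\star\varnothing=\varnothing$, (1.2) shows that $\bigcap S_\lambda\neq\varnothing$. Any point of this set is a homomorphism $B\to\{0,1\}$. ∎

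The case $n=0$ has a counterpart in computable analysis, where choosing a point in a connected closed subset of a square is as hard as weak König's lemma [1].

## 2. THE GENERAL INDEPENDENCE THEOREM

Theorem 3 shows that no finite degree of connectedness makes the minimax theorem weaker than BPI. To see that contractibility does, we need models of ZF.

Let $G$ be a finite group. We say that $\mathcal K$ has *property* $(F_G)$ if, whenever a power $G^r$ acts on a finite set $J$, every invariant set $K\subset[0,1]^J$ in $\mathcal K$ contains an invariant point.

*Example.* Conv has $(F_G)$ for every $G$, since one can average over an orbit. Conn has it only for the trivial group, since $G$ acts freely on the complete bipartite graph joining two copies of $G$. Here and below, a finite simplicial complex with vertex set $J$ is realized in $[0,1]^J$ by barycentric coordinates.

THEOREM 4: *For every finite group $G$ there is a model $M(G)$ of ZF, with the same real numbers as the constructible universe $L$, such that for each class $\mathcal K$ of section 1, MM($\mathcal K$) holds in $M(G)$ if and only if $\mathcal K$ has property $(F_G)$ in $L$.*

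The model is a variant of Cohen's second model [7], arranged so as to contain no new reals. We describe it and prove three lemmas first.

In $L$, let $Q$ be the set of functions $q:\delta\to\omega$ with $0<\delta<\omega_1$, ordered by extension. We force with finite partial functions from $\omega$ to $G\times Q$. A stronger condition may enlarge the domain and extend the $Q$-components. A generic filter $\Gamma$ yields elements $g_i\in G$ and distinct functions $c_i:\omega_1^L\to\omega$, for $i\in\omega$. Put
$$A=\{c_i:i\in\omega\},\qquad \sigma:A\to G,\quad\sigma(c_i)=g_i.$$
We call $c(0)$ the *block* of $c\in A$. By genericity,
$$\text{for all }g\in G,\ q\in Q\text{ there are infinitely many }c\in A\text{ with }c\supset q,\ \sigma(c)=g.\tag{2.1}$$

Let $H$ be the group of sequences $h=(h_n)$ in $G$ with almost all terms equal to $1$. Let $H_k$ be the normal subgroup defined by $h_n=1$ for $n<k$. The group $H$ acts on partial functions $t$ from $A$ to $G$ by $(ht)(c)=h_{c(0)}t(c)$. Put $\Sigma_k=H_k\sigma$.

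From now on a *tuple* is a finite sequence of distinct elements of $A$, and inclusions $\bar q\subset\bar c$ are read entry by entry. *Definable* means definable in $L[\Gamma]$ with ordinal parameters, so that all parameters from $L$ are allowed.

Let $M=M(G)$ be the class of sets which are hereditarily definable from some $\Sigma_k$ and some tuple. This is the class $\mathrm{HOD}(T)$ for
$$T=A\cup\{H_k\tau:k\in\omega,\ \tau\in\Sigma_0\},$$
and hence a transitive model of ZF [8, Ch. 13].

For $\bar g\in G^r$ and $\bar q\in Q^r$, write $(\bar g,\bar q)\Vdash\varphi$ if the condition $j\mapsto(g_j,q_j)$, $j<r$, forces $\varphi(\dot\sigma,\dot c_0,\dots,\dot c_{r-1})$.

LEMMA 1: *Let $\bar c$ be a tuple and $\varphi$ a formula with parameters in $L$.*

*(a) For $\tau\in\Sigma_0$, the statement $\varphi(\tau,\bar c)$ holds if and only if $(\tau(\bar c),\bar q)\Vdash\varphi$ for some $\bar q\subset\bar c$. In particular, if the blocks of $\bar c$ are less than $k$, its truth value is the same for all $\tau\in\Sigma_k$.*

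*(b) If a statement of the form $\varphi(A,\bar c)$ holds, then for some $\bar q\subset\bar c$ we have $\varphi(A,\bar b)$ for all tuples $\bar b\supset\bar q$.*

*(c) Every real number definable from $\sigma$ and $\bar c$ belongs to $L$.*

*Proof.* This is the usual continuity argument [7, Ch. 5]. Permutations of the indices $i$ fix $\dot\sigma$. Suppose a condition forces a statement about $\dot\sigma$ and the $\dot c_i$ with $i$ in a finite set $E$. Then so does its restriction to $E$, because a permutation fixing $E$ pointwise makes the condition compatible with any given extension of that restriction. Renumbering the indices gives (a) for $\tau=\sigma$.

The automorphism $(g,q)\mapsto(h_{q(0)}g,q)$, applied at every index, carries $\Gamma$ to another generic filter. This filter gives the same extension and the same $c_i$, with $h\sigma$ in place of $\sigma$. Hence (a) holds in general.

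Translating the $G$-component at one index does not affect $\dot A$ or the $\dot c_i$. So for a formula as in (b) the relation $(\bar g,\bar q)\Vdash\varphi$ is independent of $\bar g$, and (b) follows from (a).

Finally, by (a) a real as in (c) lies in $L[\bar c]$. This is a generic extension by the countably closed forcing $Q^r$, which adds no reals. ∎

Thus $M$ and $L$ have the same reals. Closed subsets of finite-dimensional cubes, and continuous maps between them, are coded by reals, so each $\mathcal K$ has the same meaning in both models. In the rest of this section, $[0,1]$ is the interval of $L$.

The next lemma labels an arbitrary index set in $M$ by objects on which $H$ acts. For an ordinal $\theta$, let $Z_\theta$ be the set of pairs $(t,f)$, where $t$ is a finite partial function from $A$ to $G$, and $f:H\to\theta$ is constant on the cosets of some $H_m$. Every such $f$ lies in $L$. Let $H$ act by
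$$h(t,f)=(ht,hf),\qquad (hf)(h')=f(h'h).$$
The set $Z_\theta$ and this action are definable from $A$. Each element is definable from a tuple and is fixed by some $H_m$.

LEMMA 2: *For $I\in M$ there are an ordinal $\theta$ and injections $\rho_\tau:I\to Z_\theta$ $(\tau\in\Sigma_0)$, uniformly definable from $\tau$ and $I$, such that the first component of $\rho_\tau(x)$ is a restriction of $\tau$, and*
$$\rho_{h\tau}(x)=h\rho_\tau(x)\qquad(h\in H).\tag{2.2}$$

*Proof.* Call a finite $s\subset A$ a support of $x$ if $x$ is definable from $\sigma$ and $s$. The elements of $s$ are definable from $s$ by the lexicographic order. The notion is unchanged if $\sigma$ is replaced by any $\tau\in\Sigma_0$.

The intersection of two supports is a support. Indeed, let $x=\xi(\sigma,\bar a,\bar b)=\eta(\sigma,\bar a,\bar c)$, with $\bar a,\bar b,\bar c$ disjoint. By Lemma 1(a), for sufficiently long $\bar q\subset\bar b$ we have $\xi(\sigma,\bar a,\bar b')=x$ whenever $\bar b'\supset\bar q$ and $\sigma(\bar b')=\sigma(\bar b)$. This defines $x$ from $\sigma$ and $\bar a$. Hence every $x\in M$ has a least support $s(x)$.

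Let $\alpha(x,\tau)$ be the first index of $x$ in the canonical enumeration of the sets definable from $\tau$ and $s(x)$. Put
$$\rho_\tau(x)=\big(\tau|_{s(x)},\ h\mapsto\alpha(x,h\tau)\big).$$
This map is injective, since $x$ is determined by $\tau$, $s(x)$ and $\alpha(x,\tau)$. It clearly satisfies (2.2).

Choose $m$ so that $x$ is definable from $\Sigma_m$ and a tuple with blocks less than $m$. In the statement "$\alpha(x,h\sigma)=\beta$", replace $x$ by its definition from $H_m\sigma$ and that tuple. Lemma 1(a) then gives $\alpha(x,hh'\sigma)=\alpha(x,h\sigma)$ for $h'\in H_m$. So $\rho_\sigma$, and with it every $\rho_\tau$, takes values in $Z_\theta$ for large $\theta$. ∎

A *constraint* on a set $Z$ is an expression $(K;z_1,\dots,z_m)$, where $z_i\in Z$ and $K$ is, in $L$, a closed subset of $[0,1]^m$. A function $y:Z\to[0,1]$ satisfies it if $(y(z_1),\dots,y(z_m))\in K$. A system of constraints is *consistent* if every finite subsystem has a solution.

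We shall use the Halpern–Läuchli theorem [4] in its finite form:

*Let $T_1,\dots,T_r$ be finitely branching rooted trees without leaves, with levels $T_j(n)$. There is $N$ such that, for every colouring of $\prod T_j(N)$ in two colours, one can find $n<N$, nodes $v_j\in T_j(n)$ and sets $X_j\subset T_j(N)$ for which $\prod X_j$ is monochromatic and every child of $v_j$ has a descendant (possibly itself) in $X_j$.*

The following lemma adapts the argument of Halpern and Lévy [5] to our forcing. A presentation of their method through definability is given in [14].

LEMMA 3: *Let $\bar d$ be a tuple. Every consistent system on $Z=Z_\theta$ which is definable from $A,\bar d$ has a solution definable from $A,\bar d$.*

*Proof.* The sets definable from $A,\bar d$ have a well-ordering definable from these parameters. So the given system extends to a system $\mathcal E$ which is maximal among the consistent systems so definable.

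Fix a rational $u$, and write $\kappa_0(z)$ and $\kappa_1(z)$ for the constraints $y(z)\le u$ and $y(z)\ge u$. We claim that for each $z\in Z$ one of them lies in $\mathcal E$.

Suppose this fails for $z=\zeta(\bar c)$, where $\zeta$ is definable from $A,\bar d$, and $\bar c$ is a tuple of length $r$ disjoint from $\bar d$. One of the two constraints is consistent with $\mathcal E$, so maximality excludes $r=0$. By Lemma 1(b) there is $\bar q\subset\bar c$ such that, for all $\bar b\supset\bar q$, we have $\zeta(\bar b)\in Z$ and neither $\kappa_e(\zeta(\bar b))$ lies in $\mathcal E$. We take the $q_j$ incompatible with each other and with the entries of $\bar d$.

Let $\bar q'\supset\bar q$ and $e\in\{0,1\}$. By maximality, the non-empty system $\{\kappa_e(\zeta(\bar b)):\bar b\supset\bar q'\}$ is inconsistent with $\mathcal E$. Hence there are non-empty finite sets $B_j\subset A$ of extensions of $q'_j$ such that
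$$\mathcal E\cup\{\kappa_e(\zeta(\bar b)):\bar b\in B_1\times\dots\times B_r\}\ \text{ is inconsistent.}\tag{2.3}$$
By Lemma 1(b) again, there are non-empty finite sets $R_j(\bar q',e)\subset Q$ of pairwise incompatible extensions of $q'_j$ with the following property: (2.3) holds for all sets $B_j\subset A$ of extensions of $q_j$ such that $B_j$ contains an extension of each member of $R_j(\bar q',e)$.

Build trees $T_j$ with nodes labelled in $Q$, the root of $T_j$ having label $q_j$. For each $(v_1,\dots,v_r)\in\prod T_j(n)$, with labels $\bar q'$, and each $e$, give $v_j$ children labelled by the members of $R_j(\bar q',e)$. Take $N$ from the Halpern–Läuchli theorem. For each node $v$ of level $N$ pick $b(v)\in A$ extending its label.

Only finitely many constraints $\kappa_e(\zeta(b(v_1),\dots,b(v_r)))$ arise. So there is a finite $\mathcal E_0\subset\mathcal E$ such that any set of them inconsistent with $\mathcal E$ is already inconsistent with $\mathcal E_0$. Take a solution of $\mathcal E_0$, and colour $(v_1,\dots,v_r)$ by an $e$ for which this solution satisfies the corresponding constraint. The monochromatic product supplied by the theorem contradicts (2.3), with $B_j=b(X_j)$. The claim is proved.

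Now let $y(z)$ be the infimum of the rationals $u$ for which the constraint "$y(z)\le u$" lies in $\mathcal E$. By Lemma 1(c) this number belongs to $L$. For $(K;z_1,\dots,z_m)\in\mathcal E$, the claim and consistency provide points of $K$ arbitrarily close to $(y(z_1),\dots,y(z_m))$. Since $K$ is closed, $y$ is a solution, and it is definable from $A,\bar d$. ∎

*Proof of Theorem 4.* By Theorem 1 we may work with IP($\mathcal K$).

I. Assume $(F_G)$. In $M$, let $\mathcal F$ be a family in $[0,1]^I$ as in IP($\mathcal K$), and let $\mathcal S$ be the system of all constraints on $I$ which define members of $\mathcal F$. Choose $k$ and a tuple $\bar d$ with blocks less than $k$ such that $I$ and $\mathcal S$ are definable from $\Sigma_k,\bar d$. Take $Z=Z_\theta$ and $\rho_\tau$ from Lemma 2.

The transported system $\rho_\sigma\mathcal S$ depends on $\sigma$. We first enlarge it to a system which does not. Consider a constraint
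$$\kappa=(K;(t_1,f_1),\dots,(t_m,f_m))$$
on $Z$, and a tuple $\bar c$ which begins with $\bar d$ and contains the sets $s_i=\operatorname{dom}t_i$. Let $\varphi_\kappa(\tau,\bar c)$ be the formula
$$(K;(\tau|_{s_1},f_1),\dots,(\tau|_{s_m},f_m))\in\rho_\tau\mathcal S .$$
In it, $I$ and $\mathcal S$ are replaced by their definitions from $H_k\tau$ and $\bar d$, while $\bar d$ and the $s_i$ are specified by their positions in $\bar c$. Its parameters therefore lie in $L$.

Call $\kappa$ *virtual* if there are such a tuple $\bar c$, initial segments $\bar q\subset\bar c$, and a $G$-valued function $t$ on the entries of $\bar c$, extending $\sigma|_{\bar d}$ and all the $t_i$, such that
$$(t(\bar c),\bar q)\Vdash\varphi_\kappa.\tag{2.4}$$
By Lemma 1(a), every member of $\rho_\sigma\mathcal S$ is virtual. Let $\mathcal V$ consist of the constraints $h\kappa$, for $\kappa$ virtual and $h\in H_k$, together with the equations $y(hz)=y(z)$, for $z\in Z$ and $h\in H_k$. Forcing is definable in $L$, and $\sigma(\bar d)$ is a finite sequence in $G$. Hence $\mathcal V$ is definable from $A,\bar d$.

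II. We show that $\mathcal V$ is consistent. Take finitely many virtual constraints, each with a witness (2.4). Let $S$ consist of the pairs $(d,\sigma(d))$ with $d$ in $\bar d$, and of all pairs $(c,g)$, where $g\in G$ and $c$ is any other entry of a witnessing tuple.

By (2.1) there is an injection $b:S\to A$ with these properties:

- $b(d,\sigma(d))=d$ for $d$ in $\bar d$;
- $\sigma(b(c,g))=g$;
- $b(c,g)$ extends all initial segments of $c$ occurring in the witnesses, and so has the same block as $c$.

For $(t,f)\in Z$ with $t\subset S$, put $\beta(t,f)=(\sigma|_{b[t]},f)$. The map $\beta$ is injective.

Let $\kappa$ be one of the chosen constraints, with witness $\bar c,\bar q,t$. Let $h\in H_k$ and $\tau=h^{-1}\sigma$. The tuple $\bar b$ with entries $b(c,(ht)(c))$ begins with $\bar d$, extends $\bar q$, and satisfies $\tau(\bar b)=t(\bar c)$. By (2.4) and Lemma 1(a), $\varphi_\kappa(\tau,\bar b)$ holds. Since $H_k\tau=\Sigma_k$, the sets $I$ and $\mathcal S$ in this statement are the given ones. Applying $h$ and using (2.2), we obtain
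$$\beta(h\kappa)\in\rho_\sigma\mathcal S.\tag{2.5}$$

Let $J\subset Z$ be the set of variables of all these constraints $h\kappa$, and let $K^*\subset[0,1]^J$ be the set of their common solutions. The set $J$ is finite. The group $H_k$ acts on it through some quotient $H_k/H_{k+r}\cong G^r$, and leaves $K^*$ invariant.

By (2.5), after the coordinates are renamed by the injection $\rho_\sigma^{-1}\beta$, the set $K^*$ is the base of a finite intersection of members of $\mathcal F$. So $K^*\in\mathcal K$, and by $(F_G)$ it contains an invariant point. Extended by zero outside $J$, this point satisfies all the chosen $h\kappa$ and all the equations of $\mathcal V$. Thus $\mathcal V$ is consistent.

By Lemma 3, $\mathcal V$ has a solution $\tilde y$ definable from $A,\bar d$. Then $y=\tilde y\circ\rho_\sigma$ satisfies $\mathcal S$. As $\tilde y$ is $H_k$-invariant, (2.2) gives $y=\tilde y\circ\rho_\tau$ for every $\tau\in\Sigma_k$. Hence $y$ is definable from $\Sigma_k,\bar d$, and so $y\in M$. This proves IP($\mathcal K$) in $M$.

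III. Conversely, let $G^r$ act on a finite set $J$, and let $K\subset[0,1]^J$ be an invariant member of $\mathcal K$ without invariant points. For $m\in\omega$ let $B_m$ be the set of elements of $A$ with blocks $rm,\dots,rm+r-1$, and put $U_m=\{\tau|_{B_m}:\tau\in\Sigma_0\}$. The group $G^r$ acts freely and transitively on $U_m$.

Let $J_m=(U_m\times J)/G^r$, for the diagonal action. Each $u\in U_m$ gives a bijection $j\mapsto[u,j]$ from $J$ to $J_m$. Since $K$ is invariant, all these bijections carry it to the same set $K_m\subset[0,1]^{J_m}$. The sequence $(J_m,K_m)$ belongs to $M$. In the cube indexed by the disjoint union of the $J_m$, finite intersections of the cylinders over the $K_m$ are $\mathcal K$-cylinders, because $\mathcal K$ is closed under products.

Suppose $y\in M$ is a common point, definable from $\Sigma_k$ and a tuple with blocks less than $k$. Take $m$ with $rm\ge k$, and put $w_j=y([\sigma|_{B_m},j])$. Then $w\in K$ and $w\in L$. By Lemma 1(a), $w_j=y([\tau|_{B_m},j])$ for all $\tau\in\Sigma_k$. These restrictions exhaust $U_m$, and $[gu,j]=[u,g^{-1}j]$. So $w$ is invariant, a contradiction. ∎

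*Remark.* For constraint problems with a fixed finite template, Kátay, Tóth and Vidnyánszky [9] obtained compactness principles in choiceless models by constructing invariant solutions. See [10] for further comparisons of such principles. The use of invariant solutions above is the same in spirit. In [9] they are produced by an algebraic operation preserving all the constraints, as averaging preserves convex sets. Theorem 4 requires no such operation, since (2.5) keeps the topological type of each finite intersection.

## 3. THE CONTRACTIBLE AND ACYCLIC CASES AS COROLLARIES OF THE INDEPENDENCE THEOREM

We apply two classical results inside $L$. The trivial group counts as a group of prime power order, for every prime.

*Smith's theorem* [2, Ch. III]. A finite $p$-group acting continuously on a finite-dimensional compact metric space with the mod $p$ Čech cohomology of a point has a fixed point.

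*Oliver's theorem* [12]. Let $\mathcal G_p$ be the class of finite groups $W$ having a series $P\trianglelefteq N\trianglelefteq W$ with $P$ a $p$-group, $N/P$ cyclic and $W/N$ of prime power order. A finite group acts simplicially and without fixed points on some finite mod $p$ acyclic complex if and only if it is not in $\mathcal G_p$. It so acts on some finite contractible complex if and only if it lies in no $\mathcal G_p$.

Say that $G$ is *of type $p$* if it has a normal $p$-subgroup of prime power index.

THEOREM 5: *Let $G$ be a finite group. In the model $M(G)$:*

*(a) HB holds, and BPI holds if and only if $G$ is trivial;*

*(b) MM(Contr) holds if $G$ has prime power order;*

*(c) MM($\mathcal A_p$) holds if and only if $G$ is of type $p$;*

*(d) MM($\mathcal P$) holds if and only if $G$ is of type $p$ for some $p$.*

*Proof.* We decide $(F_G)$ in each case and apply Theorem 4. Part (a) follows from the Example and Theorems 2 and 3. Part (b) follows from Smith's theorem.

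If $G$ is of type $p$, then so is every $G^r$, and hence $G^r\in\mathcal G_p$. An invariant polyhedron has an invariant triangulation. So Oliver's theorem gives $(F_G)$ for $\mathcal A_p$ and for its subclass $\mathcal P$.

For the converses it is enough, by Oliver's theorem, to show that $G^2\in\mathcal G_p$ forces $G$ to be of type $p$. Let $P\trianglelefteq N\trianglelefteq G^2$ be a series as above, with $G^2/N$ an $\ell$-group. Let $R$ be the least normal subgroup of $G$ whose index is a power of $\ell$, and let $R_0$ be the largest normal $p$-subgroup of $R$.

Intersecting $N$ with the two factors shows that $R\times R\subset N$. Thus $P\cap(R\times R)$ is a normal $p$-subgroup of $R\times R$ with cyclic quotient. Both its projections lie in $R_0$, so $(R/R_0)\times(R/R_0)$ is cyclic. This forces $R=R_0$, and $G$ is of type $p$. ∎

For instance, the minimax theorem for contractible polyhedra is true in $M(\mathbb Z/6)$ and false in $M(\mathbb Z/30)$.

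COROLLARY: *In ZF, each of MM(Contr), MM($\mathcal P$) and MM($\mathcal A_p$) follows from BPI and implies HB. If ZF is consistent, none of them follows from HB, their conjunction does not imply BPI, and MM($\mathcal A_p$) does not imply MM($\mathcal A_\ell$) for distinct primes $p,\ell$.*

*Proof.* Each of the classes lies between $\mathcal P$ and Conn, so Theorems 2 and 3 give the implications.

In $M(\mathbb Z/30)$, HB holds and MM($\mathcal P$) fails, so all the statements fail. The group $\mathbb Z/2$ is of type $p$ for every $p$, so in $M(\mathbb Z/2)$ they all hold, while BPI fails.

Finally, let $G$ be the dihedral group of order $2p$ if $p$ is odd, and the alternating group of degree four if $p=2$. This group is of type $p$. For $\ell\ne p$ it has no non-trivial normal $\ell$-subgroup, and its order is not a prime power, so it is not of type $\ell$. Theorem 5(c) completes the proof. ∎

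*Remark.* The independence results concern ZF and pay-offs which involve finitely many coordinates for each $x$. We do not claim them for ZF with dependent choice. For contractible sets which need not be polyhedra, Theorem 5 does not decide MM(Contr) in $M(G)$ when $G$ is of some type $p$ but not of prime power order.
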